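# A rank condition for small-gain convergence of interconnected 2-contracting systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-gain criteria for 2-contraction require each subsystem to be 2-contracting and the Kronecker sums of the subsystem Jacobians to be stable. This paper shows that, for ruling out oscillations, a rank condition can replace the second requirement. We consider interconnections on $\mathbb R^n$ with bounded Jacobian, whose subsystems are 2-contracting in metrics depending on their own states. Suppose that no two diagonal blocks of the Jacobian, averaged along a segment, come close to being singular together. Then every bounded solution converges to an equilibrium once the loop gain is below a positive threshold, which does not depend on the number or the dimensions of the subsystems. No subsystem has to be contracting, and the interconnection need not be 2-contracting. For constant metrics and diagonal blocks ranging over a compact convex set, the rank condition is necessary and sufficient for such a threshold to exist. The value of the threshold is not optimised.

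## 1 Introduction

Bendixson's criterion excludes periodic orbits of a planar system with negative divergence. Smith [1] and Muldowney [2] carried it to higher dimensions, where the second additive compound $J^{[2]}$ of the Jacobian takes the place of the divergence. Li and Muldowney [3] developed the resulting convergence theory. Under the name of 2-contraction [4], this has become a standard certificate for systems that may have several equilibria but cannot oscillate. See [5] for recent work on delay equations.

Modular versions of the certificate were studied by Manchester and Slotine [6]. Angeli, Martini, Innocenti and Tesi [7] split the compound equation of a feedback loop into three blocks, governed by $J_{11}^{[2]}$, $J_{22}^{[2]}$ and the Kronecker sum $J_{11}\oplus J_{22}$. They proved that the loop is 2-contracting if the three blocks are stable and their gains are small. Ofir, Bullo and Margaliot [8] gave a version based on matrix measures, and [9] treats any number of subsystems.

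The criteria in [7–9] all need the mixed block $J_{11}\oplus J_{22}$ to be stable. Roughly speaking, when one subsystem expands, every other one must contract at a higher rate. This excludes a bistable switch connected to a lightly damped oscillator, however weak the connection.

The requirement is natural if the aim is 2-contraction of the whole loop. If the aim is to exclude oscillations, its role is less clear. Cascades do not need it [10], and neither do circuits with a suitable mixed potential [11]. Yet it cannot simply be deleted, because two integrators in negative feedback oscillate at every positive gain. *What does a small-gain theorem really need from the mixed block?*

The answer is that the two integrators are the only obstruction. Let the block-diagonal part of the Jacobian range over a compact convex set, on which each block is 2-contracting in a constant metric. Then a positive gain threshold for convergence exists if and only if every matrix in the set has rank at least $n-1$. The sufficiency also holds for suitable state-dependent metrics, uniformly in the size of the network.

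The flows concerned do not contract areas, so the proof follows the flow by a static map that moves all subsystems but one close to their equilibria. The composition contracts areas, and solutions are almost fixed by the static map. The main difficulty is that the exceptional subsystem changes with both the position and the length scale.

Section 2 states the assumptions and three tools. Section 3 gives the small-gain theorem, and Section 4 gives two necessary and sufficient conditions. Section 5 contains examples and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Problem formulation and preliminary results

Consider $N\ge2$ subsystems

$$\dot x_i=f_i(x_1,\dots,x_N),\qquad x_i\in\mathbb R^{n_i},\tag{1}$$

where $f=(f_1,\dots,f_N)$ is of class $C^1$ on $\mathbb R^n$, $n=\sum n_i$, and has a bounded Jacobian $J$. Write $J_{ij}=\partial f_i/\partial x_j$ and $J_d=\operatorname{diag}(J_{11},\dots,J_{NN})$.

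Vector norms are Euclidean, matrix norms are spectral, and $\sigma_{\min}$ is the least singular value. The second multiplicative compound of $A$ is $A^{(2)}$. Its norm is the product of the two largest singular values of $A$, and it bounds the factor by which $A$ multiplies areas. Conditions on second compounds are void for scalar subsystems.

**Definition 1.** The *gain matrix* $G$ has entries $G_{ii}=0$ and $G_{ij}=\sup_x\|J_{ij}(x)\|$ for $i\ne j$. The *loop gain* is its spectral radius $\rho(G)$.

For two subsystems $\rho(G)=\sqrt{G_{12}G_{21}}$. For a cascade $\rho(G)=0$.

**Assumption 1.** There are constants $L,\eta>0$ and $M\ge1$, and symmetric $C^1$ matrix functions $P_i(x_i)$, such that for all $i$ and $x$

$$\|J_{ii}\|\le L,\qquad I\le P_i\le M^2I,\qquad (J_{ii}^{[2]})^\top P_i+P_iJ_{ii}^{[2]}+\dot P_i\le-2\eta P_i .$$

Here $\dot P_i$ is the derivative of $P_i$ in the direction $f_i(x)$.

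Metrics of this form are suggested in [7, Remark 4]. Let $\Phi_i(t)$ be the transition matrix of $J_{ii}$ along a solution of (1), or along a solution of subsystem $i$ with the other states frozen. In both cases Assumption 1 gives

$$\|\Phi_i(t)^{(2)}\|\le Me^{-\eta t},\qquad t\ge0.\tag{2}$$

The second assumption replaces stability of the Kronecker sums. Put $\bar J_{ii}(y,z)=\int_0^1J_{ii}(z+s(y-z))\,ds$.

**Assumption 2.** There is $c>0$ such that, for every $y,z\in\mathbb R^n$, the inequality

$$|\bar J_{ii}(y,z)(y_i-z_i)|\ge c\,|y_i-z_i|$$

fails for at most one index $i$. That index may depend on $y$ and $z$.

**Remark 1.** Assumption 2 holds if every matrix $\operatorname{diag}(A_1,\dots,A_N)$ in the convex hull of the values of $J_d$ has at most one block with $\sigma_{\min}(A_i)<c$.

When $J_d$ takes values in a polytope, there is a sufficient LMI test. For each pair $i<j$, look for square matrices $X,Y$ such that at every vertex

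$$K+K^\top\ge2I,\qquad K=X(A_i\otimes I)+Y(I\otimes A_j).$$

Testing on $u\otimes v$, with unit vectors $u,v$, gives $\|X\||A_iu|+\|Y\||A_jv|\ge1$ throughout the polytope. The LMI for the mixed block in [7, Theorem 3] implies this test with $X=Y=-2P_{12}$. Here $X$ and $Y$ need not be equal, symmetric or definite.

The first tool adapts the area argument of [1–3] to maps. Curves and homotopies are piecewise $C^1$, and areas are counted with multiplicity.

**Proposition 1.** *Let $F,\Psi:\mathbb R^m\to\mathbb R^m$ be $C^1$, with $\|DF\|\le1$ and $\|D\Psi^{(2)}\|\le1/2$ everywhere. Let $Z$ be a homotopy of closed curves from $\Gamma$ to $\Psi\circ\Gamma$. Then*

$$\Big|\oint_\Gamma F\cdot dx\Big|\le4\operatorname{area}(Z).$$

*Proof.* Let $I_k$ be the integral of $F\cdot dx$ over $\Psi^k\circ\Gamma$. Since $\|DF-DF^\top\|\le2$, Stokes' theorem gives

$$|I_k-I_{k+1}|\le2\operatorname{area}(\Psi^k\circ Z)\le2^{1-k}\operatorname{area}(Z).$$

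Applying $\Psi^k$ to a cone over $\Gamma$ shows in the same way that $I_k\to0$. Summing over $k$ proves the claim. ∎

The second tool regularises a map without loss in the dimension. It combines the minimax used for Kirszbraun's extension theorem with a quadratic penalty in the manner of Lasry and Lions [12].

**Proposition 2.** *Let $W\subset\mathbb R^n$ be open, let $r:\mathbb R^n\to(0,\infty)$ be 1-Lipschitz, and let $\theta>0$. Suppose that $q:W\to\mathbb R^m$ satisfies $|q(y)-q(x)|\le\theta r(x)$ whenever $x,y\in W$ and $|y-x|\le r(x)$. Then there is a locally $20\theta$-Lipschitz map $p:W\to\mathbb R^m$ with $|p-q|\le\theta r$.*

*Proof.* Put $\lambda=20\theta$ and $Y_x=\{y\in W:|y-x|\le r(x)\}$. For nonempty $Y\subset Y_x$ define

$$\Theta_{Y,x}(p,v)=\sup_{y\in Y}\big\{|p-q(y)|^2-\lambda^2|v-y|^2\big\}+2\lambda^2|v-x|^2.$$

This equals $|p|^2+\lambda^2|v|^2-4\lambda^2v\cdot x+2\lambda^2|x|^2$ plus a convex function of $(p,v)$ that depends only on $Y$. Let $(p(x),v(x))$ be its unique minimiser for $Y=Y_x$.

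Write $r=r(x)$. Taking $y=x$ in the supremum, and comparing with the value at $(q(x),x)$, gives

$$|p(x)-q(x)|^2+\lambda^2|v(x)-x|^2\le\theta^2r^2 .$$

In particular $|p(x)-q(x)|\le\theta r$ and $|v(x)-x|\le r/20$.

Consider the neighbourhood of the minimiser given by $|p-q(x)|<2\theta r$ and $|v-x|<r/10$. There, a point $y\in Y_x$ with $|y-x|>r/2$ contributes at most $(0.15^2-0.4^2)\lambda^2r^2$ to the supremum. The point $y=x$ contributes at least $-0.01\lambda^2r^2$, which is larger. By convexity, the minimiser is therefore unchanged if such points are removed from $Y_x$.

If $|x-x'|\le\frac14\min\{r(x),r(x')\}$, the set $Y=Y_x\cap Y_{x'}$ can thus be used for both $x$ and $x'$. Adding the two strong convexity inequalities at the minimisers $(p,v)$ and $(p',v')$ gives

$$|p-p'|^2+\lambda^2|v-v'|^2\le2\lambda^2(v-v')\cdot(x-x').$$

Hence $|p-p'|\le\lambda|x-x'|$. ∎

The third tool is a known convergence principle, see [13]. A proof is included to cover $C^1$ vector fields.

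**Proposition 3.** *Suppose that at every equilibrium of a $C^1$ system the Jacobian has at most one eigenvalue on the imaginary axis, counted with multiplicity. Then every bounded solution with $\dot x\to0$ converges.*

*Proof.* The limit set is a compact connected set of equilibria. Suppose it is not a point. Then each of its points has a simple zero eigenvalue, and by the implicit function theorem the nearby equilibria lie on a $C^1$ curve. So the limit set contains an arc of such a curve.

Take coordinates $(y,z)\in\mathbb R\times\mathbb R^{n-1}$ centred at an interior point $x^*$ of the arc, with $J(x^*)=\operatorname{diag}(0,H)$ and $H$ hyperbolic. Locally the arc is a graph $z=\psi(y)$, and

$$f(y,z)=\big(0,H(z-\psi(y))\big)+o(|z-\psi(y)|)\qquad\text{as }(y,z)\to0.$$

Near $x^*$ the velocity $v=\dot x$ therefore satisfies $v_y=o(|v_z|)$ and $\dot v_z=Hv_z+o(|v_z|)$.

Split $v_z$ into its unstable and stable parts. In norms adapted to $H$ we have $\frac d{dt}(|v_u|-|v_s|)\ge\alpha|v|$ almost everywhere, for some $\alpha>0$, while the solution stays in a small ball around $x^*$. The length travelled during one stay is thus at most a constant times the supremum of $|v|$ during that stay. Since $v\to0$ and $x^*$ is a limit point, the solution eventually remains in the ball and has finite length. It converges, a contradiction. ∎

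## 3 A small-gain theorem without the Kronecker sum

The main result is the following.

**Theorem 1.** *For all $L,\eta,c>0$ and $M\ge1$ there is $\gamma^*=\gamma^*(L,M,\eta,c)>0$ with the following property. If system (1) satisfies Assumptions 1 and 2 and*

$$\rho(G)<\gamma^*,$$

*then every solution that is bounded for $t\ge0$ satisfies $\int_0^\infty|\dot x|^2dt<\infty$ and converges to a single equilibrium. The number $\gamma^*$ does not depend on $N$ or on $n_1,\dots,n_N$.*

*Proof.* See the Appendix.

**Remark 2.** The equilibria need not be isolated or hyperbolic. The threshold does not depend on their location, on the size of the solution, or on a modulus of continuity of $J$. Assumption 2 also ignores the signs of eigenvalues. For instance, all the subsystems may be saddles, in which case an equilibrium can have $N$ unstable directions.

**Remark 3.** The proof gives a very small value of $\gamma^*$. Where the criteria of [7–9] apply, they should be preferred for numerical estimates. They can also be used on an invariant subset, whereas the assumptions here are global. Theorem 1 removes their stability requirement on the mixed blocks, under which alone they allow a positive gain.

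## 4 Necessary and sufficient conditions

The first characterisation concerns systems described by a convex set of Jacobians, as in [7, Theorem 3].

**Theorem 2.** *Let $\mathcal K$ be a nonempty compact convex set of matrices $A=\operatorname{diag}(A_1,\dots,A_N)$. Suppose there are constant matrices $P_i>0$ with $(A_i^{[2]})^\top P_i+P_iA_i^{[2]}<0$ for all $A\in\mathcal K$ and all $i$. Among the systems (1) with $J_d(x)\in\mathcal K$ for all $x$, the following are equivalent.*

1. *For some $\gamma>0$, all bounded solutions of all systems with $\rho(G)<\gamma$ converge.*
2. *For some $\gamma>0$, no system with $\rho(G)<\gamma$ has a nonconstant periodic solution.*
3. *Every $A\in\mathcal K$ has rank at least $n-1$.*

*Proof.* See the Appendix.

The second characterisation concerns given nonlinear modules, and involves no convex hull. Consider

$$\dot x_i=g_i(x_i)+k_i(x),\qquad i=1,\dots,N,\tag{3}$$

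where the coupling $k$ is $C^1$ with bounded Jacobian. It may contain constant offsets and self-loops. Let $\hat G_{ij}=\sup_x\|\partial k_i/\partial x_j\|$ for all $i,j$, including $i=j$. Call the module $g_i$ *degenerate* if $\inf_\xi\sigma_{\min}(Dg_i(\xi))=0$.

**Theorem 3.** *Let each $g_i$ be $C^1$ with bounded Jacobian. Suppose there are constant matrices $P_i>0$ and $\eta>0$ such that $(Dg_i^{[2]})^\top P_i+P_iDg_i^{[2]}\le-2\eta P_i$ everywhere.*

1. *If at most one module is degenerate, there is $\gamma>0$ such that every bounded solution of (3) converges whenever $\rho(\hat G)<\gamma$.*
2. *If two modules are degenerate, there are couplings with arbitrarily small $\rho(\hat G)$ for which (3) has nonconstant periodic solutions.*

*Proof.* See the Appendix.

## 5 Examples of application

### 5.1 Two oscillators that can each be bistable

Let $0<a<2$ and $\beta>0$, and consider

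$$\begin{aligned}\ddot q_1+\beta\dot q_1+aq_1-2\tanh q_1&=k\sin q_2+u,\\ \ddot q_2+\beta\dot q_2+aq_2-2\tanh^2(q_1)\tanh q_2&=0,\end{aligned}$$

with a constant input $u$. All solutions are bounded, since the linear parts are stable and the other terms are bounded. Each subsystem is bistable for suitable frozen inputs, so neither is contracting.

With $x_i=(q_i,\dot q_i)$ the diagonal blocks are

$$J_{ii}=\begin{bmatrix}0&1\\-s_i&-\beta\end{bmatrix},\qquad s_1=a-2\operatorname{sech}^2q_1,\qquad s_2=a-2\tanh^2q_1\operatorname{sech}^2q_2 .$$

Since $J_{ii}^{[2]}=-\beta$, Assumption 1 holds. Moreover $\det J_{ii}=s_i$ and $s_1+s_2\ge2(a-1)$, and this inequality survives averaging. For $a>1$ the two blocks are therefore never singular together on the closed convex hull $\mathcal K$ of the values of $J_d$.

Here $\rho(G)\le\sqrt{2|k|}$. For $a>1$, Theorem 1 thus gives $k^*(a,\beta)>0$ such that all solutions converge, for every $u$, whenever $|k|<k^*$. For $a\le1$ there is a state with $s_1=s_2=0$, and by Theorem 2 the class described by $\mathcal K$ has no positive threshold.

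Take $a=3/2$, $u=0$ and $\beta^2<2/3$. At the origin $J_{21}=0$, and $J^{[2]}$ has eigenvalues with real part $\frac12\sqrt{\beta^2+2}-\beta>0$. The loop is then not 2-contracting in any metric, for any value of $k$.

### 5.2 Thomas' system in a network of oscillators

Consider Thomas' system [14], which is also used in [7]:

$$\dot\xi_j=-b\xi_j+\sin\xi_{j+1},\qquad j\in\mathbb Z/3\mathbb Z,\qquad \tfrac12<b<1.$$

The symmetric part of its Jacobian has trace $-3b$ and least eigenvalue at least $-b-1$. It is therefore 2-contracting in the Euclidean metric, with $\eta=2b-1$. Its Jacobian determinant is $\cos\xi_1\cos\xi_2\cos\xi_3-b^3$, so the module is degenerate.

Connect it to any number of oscillators $\ddot q+\beta\dot q+5q+4\sin q=0$, with $\beta>0$. Their Jacobians have trace $-\beta$ and determinant in $[1,9]$, so they are 2-contracting and nondegenerate.

For small $\beta$ these oscillators are not contracting in any fixed norm. Indeed, at $\beta=0$, switching the stiffness between $9$ and $1$ every quarter period triples the amplitude in each half cycle. Furthermore, if $\beta<2(1-b)$, the Kronecker sum with Thomas' system is unstable at the origin.

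Nevertheless, Theorem 3 gives a positive threshold for convergence of bounded solutions. Its proof shows that the threshold depends only on $b$ and $\beta$, whatever the number of oscillators and the interconnection graph. If a second copy of Thomas' system is added, no positive threshold exists for couplings of the form (3).

## 6 Conclusions

In small-gain theorems for globally 2-contracting subsystems, stability of the Kronecker sums is not needed to exclude oscillations. It is enough that no two averaged diagonal blocks approach singularity together, and the resulting threshold is independent of the size of the network. For convex Jacobian sets with constant metrics, this rank condition is also necessary.

Two questions remain open. One is the order of the best threshold as a function of $c$ and $\eta$. The other is whether Assumption 2 can always be replaced by its pointwise version.

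## Appendix

### Proof of Theorem 1

Steps 1–5 show that $\dot x\in L_2$ for bounded solutions when the loop gain is below some $\gamma_0(L,M,\eta,c)>0$. Step 6 deduces convergence.

**Normalisation.** Rescale time so that $L=1/2$, and decrease $c$ if necessary so that $c\le1$. Fix $T>0$ with $Me^{-\eta T}\le1/4$. The constants denoted by $C$ or implied by $O(\cdot)$ depend only on $M,\eta,c$. The parameter $\delta\in(0,c/5]$ will be chosen small in terms of these three numbers. Set

$$\varepsilon=\tfrac1{40}\delta^2e^{-6/\delta},$$

and assume $\rho(G)<\varepsilon$.

Increase $G$ slightly to a positive matrix with spectral radius $\rho'<\varepsilon$, and let $u,v$ be its right and left Perron vectors. Replace $x_i$ by $x_i\sqrt{v_i/u_i}$. The rescaled positive matrix has $(\sqrt{u_iv_i})_i$ as both right and left Perron vector, so its norm is $\rho'$. This change of variables preserves both assumptions. We may therefore suppose that

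$$\|G\|\le\varepsilon,\qquad\|J-J_d\|\le\varepsilon,\qquad\|J\|\le1 .$$

In particular, for all $y,z$,

$$\big|f(y)-f(z)-\operatorname{diag}(\bar J_{ii}(y,z))(y-z)\big|\le\varepsilon|y-z|.\tag{4}$$

For $1\le i\le N$, let $E_i$ be the projector that sets block $i$ to zero. Let $E_0=I$. Closed balls are denoted by $\mathcal B(x,R)$.

**Step 1: on each ball, at most one subsystem is appreciably degenerate.** For $1\le i\le N$ define the defect

$$D_i(x,R)=\max_{y,z\in\mathcal B(x,R)}\big(c|y_i-z_i|-|f_i(y)-f_i(z)|\big)\ge0 .$$

We claim that

$$\min\{D_i(x,R),D_j(x,R)\}\le8\varepsilon R\qquad(i\ne j).\tag{5}$$

Let $(y,z)$ attain $D_i$ and let $(y',z')$ attain $D_j$. Form $\hat y,\hat z$ from $y,z$ by replacing their $j$-th blocks with $y'_j,z'_j$. Then $|\hat y-\hat z|\le4R$. The point $\hat y$ is within $2R$ of both $y$ and $y'$, and likewise for $\hat z$.

For the pair $(\hat y,\hat z)$, the inequality in Assumption 2 holds for $i$ or for $j$. If it holds for $i$, three applications of (4) give

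$$c|y_i-z_i|\le|f_i(\hat y)-f_i(\hat z)|+4\varepsilon R\le|f_i(y)-f_i(z)|+8\varepsilon R .$$

If it holds for $j$, the same argument applies to $(y',z')$. This proves (5).

Next let $0\le i\le N$, and suppose that $D_j(x,R)\le\kappa$ for all $j\ne i$, $j\ge1$. We claim that

$$c|E_i(y-z)|\le|E_i(f(y)-f(z))|+\kappa+4\varepsilon R\qquad\text{for }y,z\in\mathcal B(x,R).\tag{6}$$

Indeed, $c|y_j-z_j|\le|\bar J_{jj}(y_j-z_j)|$ for all $j\neq i$, with at most one exception. By (4), the exceptional index satisfies this inequality with an error of at most $\kappa+2\varepsilon R$. Taking the Euclidean norm over $j\ne i$ and applying (4) again gives (6).

**Step 2: a slowly varying partition of unity.** Fix $\nu\in(0,1]$ and put

$$r(x)=|f(x)|+\nu .$$

This function is positive and 1-Lipschitz. Let $d$ be the length metric with line element $|dx|/r(x)$, an analogue of the quasihyperbolic metric [15]. Define the closed sets

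$$U_i=\{x:D_i(x,r(x)/\delta)\ge\delta r(x)\},\qquad1\le i\le N.$$

We claim that $d(U_i,U_j)\ge3/\delta$ for $i\ne j$. Otherwise some $x\in U_i$ and $y\in U_j$ are joined by a path of $d$-length less than $3/\delta$. Along that path $r$ stays within a factor $K=e^{3/\delta}$ of $r(x)$. The balls of radii $r(x)/\delta$ and $r(y)/\delta$ about $x$ and $y$ then lie in $\mathcal B(x,R)$ with $R=4Kr(x)/\delta$. By (5),

$$\delta r(x)/K\le32\,\varepsilon Kr(x)/\delta,$$

which contradicts the choice of $\varepsilon$.

Put

$$\chi_i=\max\{0,\,1-\delta\,d(\cdot,U_i)\}\quad(i\ge1),\qquad\chi_0=1-\sum_{i\ge1}\chi_i,$$

with $\chi_i=0$ if $U_i$ is empty. The supports of $\chi_1,\dots,\chi_N$ are disjoint. Consequently $\chi_0\ge0$, and

$$\sum_{i=0}^N|\chi_i(x)-\chi_i(y)|\le4\delta\,d(x,y),\qquad\sum_{i=0}^N|\nabla\chi_i|\le\frac{2\delta}r\quad\text{a.e.}\tag{7}$$

For $0\le i\le N$, let $W_i$ be the complement of the union of the sets $U_j$ with $j\ne i$. It is open and contains $\{\chi_i>0\}$. Since $4\varepsilon\le\delta^2$, inequality (6) shows that, for $x\in W_i$,

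$$c|E_i(y-z)|\le|E_i(f(y)-f(z))|+2\delta r(x)\qquad\text{for }y,z\in\mathcal B(x,r(x)/\delta).\tag{8}$$

**Step 3: a map that contracts areas.** Let $x\in W_i$ and write $r=r(x)$. On the range of $E_i$ consider $H(\xi)=E_if(x+\xi)$. For $|\xi|=2r/c$ and $0\le s\le1$, inequality (8) gives

$$\Big|H\Big(\frac{\xi}{1+s}\Big)-H\Big(\frac{-s\xi}{1+s}\Big)\Big|\ge2r-2\delta r>|H(0)|.$$

On this sphere, $H$ is therefore homotopic through nonvanishing maps first to $H-H(0)$ and then to the odd map $H(\xi/2)-H(-\xi/2)$. By Borsuk's theorem, a continuous map on a ball that is odd and nonvanishing on the boundary has odd degree [16]. Hence $H$ has a zero in the ball. We can thus choose a point $h_i(x)$ with

$$E_if(h_i(x))=0,\qquad|h_i(x)-x|\le2r(x)/c .$$

No continuity of this choice is required.

Put $q_i=E_ih_i$. If $y\in W_i$ and $|y-x|\le r(x)$, then $|h_i(y)-x|\le(1+4/c)r(x)\le r(x)/\delta$. So (8) gives

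$$c|q_i(y)-q_i(x)|\le2\delta r(x),\qquad c|q_i(x)-E_ix|\le|E_if(x)|+2\delta r(x).$$

By Proposition 2 with $\theta=2\delta/c$, there is a locally $C\delta$-Lipschitz map $p_i$ on $W_i$ with

$$|p_i(x)-E_ix|\le C\big(|E_if(x)|+\delta r(x)\big)\le Cr(x).\tag{9}$$

Define

$$\Pi^0(x)=x+\sum_{i=0}^N\chi_i(x)\big(p_i(x)-E_ix\big),$$

where the $i$-th term is zero when $\chi_i(x)=0$. Each term is continuous. By (7) and (9), it is locally Lipschitz with a uniform constant on the open set $\{\chi_i>0\}$. Hence $\Pi^0$ is Lipschitz, and almost everywhere

$$D\Pi^0=\sum_{i\ge1}\chi_i(I-E_i)+O(\delta).$$

Let $\Pi$ be the convolution of $\Pi^0$ with a smooth probability density supported in $\mathcal B(0,\delta\nu)$. Put

$$w=\sum_{i=0}^N\chi_i|E_if|^2 .$$

By (7), (9) and the Cauchy–Schwarz inequality, the smooth map $\Pi$ satisfies everywhere

$$D\Pi=\sum_{i\ge1}\chi_i(I-E_i)+O(\delta),\qquad|\Pi(x)-x|\le C\big(\sqrt{w(x)}+\delta r(x)\big).\tag{10}$$

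Let $\phi_t$ be the flow of $f$, and set $\Psi=\Pi\circ\phi_T$. By variation of constants, $D\phi_T=\operatorname{diag}(\Phi_i(T))+O(\varepsilon)$. At each point, at most one term of the sum in (10) is nonzero. So $D\Psi$ is within $O(\delta)$ of a matrix with at most one nonzero block, equal to $\chi_i\Phi_i(T)$.

That matrix has norm at most $e^T$, and by (2) its second compound has norm at most $1/4$. Singular values move by at most the norm of a perturbation. Therefore, for small $\delta$,

$$\|D\Psi^{(2)}\|\le\tfrac14+C\delta\le\tfrac12.\tag{11}$$

**Step 4: solutions are almost fixed by $\Pi$.** Let $x(t)$ be a bounded solution. Write $r(t)$ and $w(t)$ for the values along it, and put $w_i(t)=|E_if(x(t))|^2$. The letter $B$ denotes constants that may depend on the solution and on $\delta$, but not on $\nu$ or on the horizon $\tau$. We claim that

$$\int_0^\tau w\,dt\le C\delta\int_0^\tau r^2dt+B.\tag{12}$$

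Let $S>0$ satisfy $e^S\le1/\delta$, and suppose that $x(t)\in W_i$. Put $r_0=r(t)$ and $h=h_i(x(t))$. For $s\in[t,t+S]$ we have $|f(x(s))|\le e^{s-t}r_0$, so $x(s)\in\mathcal B(x(t),r_0/\delta)$.

Let $F_j(\xi)$ be $f_j$ with its own state equal to $\xi$ and all other states frozen at their values at time $t$. Put $F(y)=(F_j(y_j))_j$. Then $|f_j(y)-F_j(y_j)|\le\sum_kG_{jk}|y_k-x_k(t)|$, and hence

$$|f(y)-F(y)|\le\varepsilon r_0/\delta\le\delta r_0\qquad\text{on }\mathcal B(x(t),r_0/\delta).\tag{13}$$

Fix a block $j\ne i$. In the following formulas a subscript $j$ on $h$ denotes its $j$-th block. Put

$$e_j(s)=\dot x_j(s)-F_j(x_j(s)),\qquad a_j=|x_j(t)-h_j|+|x_j(t+S)-h_j|,\qquad b_j=|F_j(h_j)|.$$

Close the arc $x_j([t,t+S])$ by two segments through $h_j$, obtaining a curve $\Gamma_j$. These segments have total length $a_j$, and $|F_j|\le a_j+b_j$ on them. On the arc, $|F_j\wedge\dot x_j|\le|e_j||\dot x_j|$.

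By (2), the time-$T$ map of $F_j$ satisfies the hypothesis of Proposition 1. Also by (2), the surface swept by $\Gamma_j$ under the flow of $F_j$ during $[0,T]$ has area at most $MT\oint_{\Gamma_j}|F_j\wedge dx_j|$. Since $|\dot x_j|^2=F_j\cdot\dot x_j+e_j\cdot\dot x_j$, Proposition 1 gives

$$\int_t^{t+S}|\dot x_j|^2ds\le(1+4MT)\Big(\int_t^{t+S}|e_j||\dot x_j|\,ds+a_j(a_j+b_j)\Big).$$

Young's inequality then yields

$$\int_t^{t+S}|\dot x_j|^2ds\le C\Big(\int_t^{t+S}|e_j|^2ds+a_j^2+b_j^2\Big).$$

Now sum over $j\ne i$. By (13) and $E_if(h)=0$, both $\sum|e_j|^2$ and $\sum b_j^2$ are at most $\delta^2r_0^2$. By (8), $\sum a_j^2\le C(w_i(t)+w_i(t+S)+\delta^2r_0^2)$. Therefore

$$\int_t^{t+S}w_i\,ds\le C_0\big(w_i(t)+w_i(t+S)+(1+S)\delta^2r_0^2\big),\tag{14}$$

where $C_0$ depends only on $M,\eta,c$, and in particular not on $S$.

Fix $S=2C_0+1$, and require $\delta\le e^{-S}$. Multiply (14) by $\chi_i(x(t))$ and sum over $i$. For $s\in[t,t+S]$ we have $d(x(s),x(t))\le S$, because $|\dot x|\le r$, and we have $w_i(s)\le e^{2S}r_0^2$. By (7), replacing the weights $\chi_i(x(t))$ with $\chi_i(x(s))$ costs at most $C\delta r_0^2$. Hence, for every $t\ge0$,

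$$\int_t^{t+S}w\,ds\le C_0\big(w(t)+w(t+S)\big)+C\delta\,r(t)^2 .$$

Integrate over $t\in[0,\tau]$. Since $w\le|f|^2$ is bounded along the solution,

$$S\int_0^\tau w\,dt\le2C_0\int_0^\tau w\,dt+C\delta\int_0^\tau r^2dt+B.$$

As $S-2C_0=1$, this proves (12).

**Step 5: the velocity is square integrable.** Close the arc $x([0,\tau])$ by a segment, obtaining a curve $\Gamma$. Deform $\Gamma$ into $\phi_T\circ\Gamma$ along the flow, and then into $\Psi\circ\Gamma$ along the straight segments from $y$ to $\Pi(y)$.

During the first deformation the arc slides along its own orbit and sweeps no area. By (10), during the second it sweeps an area of at most

$$C\int_T^{\tau+T}\big(\sqrt w+\delta r\big)\,r\,dt .$$

The closing segment contributes at most $B$, both to the area and to $\oint_\Gamma f\cdot dx$.

Apply Proposition 1 to $f$ and $\Psi$, using (11). Together with $2\sqrt w\,r\le\delta^{-1/2}w+\delta^{1/2}r^2$ and (12), this gives

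$$\int_0^\tau|\dot x|^2dt\le C\sqrt\delta\int_0^\tau\big(|\dot x|+\nu\big)^2dt+B .$$

Neither $C$ nor $B$ depends on $\nu$, so we may let $\nu\to0$. Choose $\delta$ small enough for the previous steps and for $C\sqrt\delta\le1/2$. Then $\int_0^\tau|\dot x|^2dt\le2B$ for every $\tau$.

All restrictions on $\delta$ involve only the normalised constants $M,\eta,c$. Undoing the time scaling, the resulting $\varepsilon$ defines $\gamma_0(L,M,\eta,c)$.

**Step 6: convergence.** Define $\gamma^*=\gamma_0(2L,M,\eta/2,c/2)$, and assume $\rho(G)<\gamma^*$. The system also satisfies the assumptions with these relaxed constants. So a bounded solution has $\dot x\in L_2$. Since $\ddot x=J\dot x$ is bounded, $\dot x\to0$.

Let $x^*$ be an equilibrium and put $A=J(x^*)$. As $\dot P_i(x^*)=0$, the linear system $\dot x=Ax$ satisfies Assumption 1 with the constant metrics $P_i(x_i^*)$. Applying Assumption 2 to short segments at $x^*$ shows that at most one diagonal block of $A$ has $\sigma_{\min}<c$.

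Every matrix $A'$ close enough to $A$ therefore defines a linear system that satisfies both assumptions with the relaxed constants and has loop gain below $\gamma^*$. By Step 5, such an $A'$ has no nonzero imaginary eigenvalue.

In particular $A$ has none. Nor is zero a multiple eigenvalue of $A$. Otherwise $A$ would be nilpotent on some invariant plane, and an arbitrarily small perturbation would create a nonzero imaginary pair on that plane. Proposition 3 now gives convergence. ∎

### Proof of Theorem 2

Each $A_i^{[2]}$ is Hurwitz, so $A_i$ has a kernel of dimension at most one. Statement 3 thus says that no $A\in\mathcal K$ has two singular blocks.

Assume statement 3. Compactness provides the constants of Assumption 1. The second smallest of the numbers $\sigma_{\min}(A_i)$ is continuous and positive on $\mathcal K$, so it has a positive lower bound $c$. Averages of $J_d$ belong to $\mathcal K$, so Assumption 2 holds. Theorem 1 gives statement 1, which implies statement 2.

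If statement 3 fails, some $A\in\mathcal K$ has unit null vectors $v_1,v_2\in\mathbb R^n$ supported in two different blocks. For any $\gamma>0$, the system

$$\dot x=\big(A+\gamma(v_1v_2^\top-v_2v_1^\top)\big)x$$

has $J_d=A$ and $\rho(G)=\gamma$. It rotates the plane spanned by $v_1$ and $v_2$, so statement 2 fails. ∎

### Proof of Theorem 3

Suppose that at most one module is degenerate. Choose $c_0>0$ with $\sigma_{\min}(Dg_i)\ge c_0$ for all the others. By Hadamard's theorem, a $C^1$ map of $\mathbb R^m$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism [17]. Hence these modules satisfy $|g_i(\xi)-g_i(\xi')|\ge c_0|\xi-\xi'|$.

Normalise the metrics so that $I\le P_i\le M^2I$, and suppose

$$\rho(\hat G)<\min\{c_0/2,\ \eta/(4M)\}.$$

Since $\hat G_{ii}\le\rho(\hat G)$, Assumption 2 holds with $c=c_0/2$. Since $\|K^{[2]}\|\le2\|K\|$ for any square matrix $K$, Assumption 1 holds with rate $\eta/2$ and $L=\max_i\sup\|Dg_i\|+c_0/2$. Finally $\rho(G)\le\rho(\hat G)$, so Theorem 1 proves the first claim.

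Suppose now that $g_1$ and $g_2$ are degenerate, and let $\gamma>0$. Write $g=(g_1,\dots,g_N)$. Choose a point $a$ and unit vectors $v_1,v_2$, supported in the first two blocks, such that $A=Dg(a)$ satisfies $|Av_1|,|Av_2|\le\gamma$. The matrix

$$\tilde A=A-Av_1v_1^\top-Av_2v_2^\top+\gamma(v_1v_2^\top-v_2v_1^\top)$$

rotates the plane spanned by $v_1$ and $v_2$, and $\|\tilde A-A\|\le2\gamma$.

Let $\psi$ be a smooth compactly supported function equal to one near the origin, and put

$$k(x)=-g(a)+(\tilde A-A)(x-a)-\psi\Big(\frac{x-a}{s}\Big)\big(g(x)-g(a)-A(x-a)\big).$$

As $g$ is $C^1$, we have $\|Dk\|\le3\gamma$ everywhere for small $s>0$. Hence $\rho(\hat G)\le3N\gamma$. Near $a$, system (3) is $\dot x=\tilde A(x-a)$, which has nonconstant periodic solutions arbitrarily close to $a$. ∎
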